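# Transmission Fluctuations Determine the Segments of a Strongly Mixed Fiber with Many Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the interior of a lossy multimode fiber is determined by the statistics of its transmission eigenvalues. The fiber is a finite chain of segments separated by independent Haar unitary mixers, and the number of modes tends to infinity. The eigenvalue density cannot reveal even the number of segments. We prove that finitely many orders of sample-to-sample fluctuations determine this number and every loss profile, up to the ordering of the segments and mode-independent losses. If all but $J$ segments are filters or have a loss linear in the mode index, the limiting cumulants up to order $J+2$ distinguish the fiber from every other one. For every $J$ there are fibers for which order $J+1$ is not enough. In particular, the usual linear-loss model is singled out among all chains by its density and covariance.

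---

Random matrix theory replaces a complex scatterer by an ensemble that discards almost all of its structure. Its best known predictions, such as universal conductance fluctuations, do not depend on that structure [1]. For a multimode fiber (MMF) with mode-dependent loss (MDL), the accepted ensemble is a chain of lossy segments separated by random unitary mixers [2]. This ensemble retains some microscopic data, namely the number of segments and their losses. How much of it can be seen from the two ends of the fiber?

Chiarawongse *et al.* [3] computed the transmission eigenvalue density of this chain from free probability [4] and filtered random matrices [5]. They then inferred the number of segments of a real fiber from the mean and variance of the density, assuming identical segments with a loss linear in the mode index. Some assumption is unavoidable, because the density of any chain is reproduced by one suitably chosen segment. Related work on free deconvolution assumes a known factor [6] or a parametric family [7]. In fixed dimension, Rajan proved that a product of irreducible characters of a simple Lie algebra determines its factors [8], but this uses the whole character rather than limiting statistics of bounded order. Such statistics are the subject of higher-order freeness [9,10], and Gorin and Sun obtained the covariance for matrix products [11]. These works on fluctuations treat the direct problem, and we know of no treatment of the inverse one.

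Here we solve the inverse problem, without assuming a form for the loss profiles or a bound on the length of a competing chain. We obtain (a) an order of cumulants that always identifies the segments, and (b) pairs of fibers showing that this order is optimal. The linear profile of Ref. [3] turns out to be exceptional: any number of such segments can be added without raising the bound.

We consider a fiber with $M$ modes, counting both polarizations, and set

$$t=v_K\Lambda_K\cdots v_1\Lambda_1v_0,\qquad T=t^\dagger t. \tag{1}$$

The $v_k$ are independent and drawn from the circular unitary ensemble (CUE). The $\Lambda_k$ are deterministic, diagonal and uniformly bounded. As $M\to\infty$ with $K$ fixed, the eigenvalue distribution of $\Lambda_k^\dagger\Lambda_k$ converges to a measure $\mu_k\neq\delta_0$, the *profile* of the segment. An atom at zero represents blocked modes. Incomplete control at the input or output is included by treating the corresponding projection as a segment.

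The eigenvalues of $T$ have the same law under any reordering of the segments, and a mode-independent loss can be moved from one segment to another. We therefore normalize every profile to mean one, which amounts to dividing $T$ by the mean transmittance. We omit *trivial* segments, $\mu=\delta_1$, and say that two fibers have *the same segments* if their multisets of profiles coincide.

The data are the limiting joint cumulants

$$\varphi_n(p_1,\dots,p_n)=\lim_{M\to\infty}M^{n-2}\,c_n\!\left(\mathrm{Tr}\,T^{p_1},\dots,\mathrm{Tr}\,T^{p_n}\right),\qquad p_i\ge1. \tag{2}$$

Thus $\varphi_1$ encodes the density and $\varphi_2$ the sample-to-sample covariance. Two fibers *agree up to order $n$* if they share $\varphi_1,\dots,\varphi_n$.

We call a profile *standard* if, for some $s\ge0$ and $0<\theta\le1$, it arises by transmitting the modes $m\le\theta M$ with transmittance proportional to $e^{-sm/M}$ and blocking the rest. The case $\theta=1$ is the loss model of Ref. [3], and $s=0$ is a filter.

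**Theorem 1.** *Let a fiber have $J\ge0$ nonstandard segments and any number of standard ones. Every fiber that agrees with it up to order $J+2$ has the same segments.*

**Theorem 2.** *For every $J\ge0$, some fiber with $J$ nonstandard segments agrees up to order $J+1$ with a fiber that has different segments.*

All the ensembles of Ref. [3], including the polarization-resolved ones, have $J=0$. This remains true if each segment has its own $s$. Their density and covariance therefore cannot be imitated by any other chain.

The simplest coefficients illustrate what the covariance adds. If $\sigma_k^2$ is the variance of $\mu_k$, then

$$\Sigma\equiv\varphi_1(2)-1=\sum_k\sigma_k^2,\qquad \Sigma^2-2\varphi_2(1,1)=\sum_k\sigma_k^4 . \tag{3}$$

An input polarizer has $\sigma^2=1$. The number of identical segments behind it is thus $(\Sigma-1)^2/[\Sigma^2-2\varphi_2(1,1)-1]$, whatever their profile.

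The proof of Theorem 1 has two parts. The first separates the contributions of the segments. To a profile we attach

$$\psi(y)=\int\frac{\tau y}{1-\tau y}\,d\mu(\tau),\qquad x(u)=\psi^{-1}(u)=u+O(u^2). \tag{4}$$

For $n\ge2$ we define

$$W_n[x]=\sum_{\mathcal T}\prod_{i=1}^n(-\partial_{u_i})^{d_i-1}\left[\prod_{i=1}^n\frac{x'(u_i)}{x(u_i)}\prod_{\{i,j\}\in\mathcal T}\frac{x(u_i)x(u_j)}{\big(x(u_i)-x(u_j)\big)^2}\right]. \tag{5}$$

The sum runs over trees on $\{1,\dots,n\}$, and $d_i$ is the degree of vertex $i$.

Given two fibers, pad the shorter one with trivial segments until the lengths agree. Let $k\in D$ now label the distinct profiles whose multiplicities differ. Let $\nu_k\ne0$ be the multiplicity in the first fiber minus that in the second. We show in the Supplement that the fibers agree up to order $n_0$ if and only if

$$\prod_{k\in D}x_k^{\nu_k}=1,\qquad \sum_{k\in D}\nu_kW_n[x_k]=0\quad(2\le n\le n_0). \tag{6}$$

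The first equation is the multiplicativity of the $S$ transform [4], and the case $n=2$ corresponds to Ref. [11]. The tree sum is modeled on the formulas for higher-order free cumulants in Ref. [10].

The second part shows that Eq. (6) forces $D$ to be empty. Different segments can have coinciding singularities, which then cancel. However, the strongest singularities of $W_n$ yield a vanishing power sum of degree $n-2$ with integer weights. Newton's identities rule this out once the degree reaches $J$.

The examples for Theorem 2 use blocked modes. Without them a much lower order suffices for most profiles, although the covariance can still fail.

**Theorem 3.** *(a) Suppose that no nonstandard profile of either fiber has an atom at zero. Suppose also that the first fiber has $J\ge1$ nonstandard segments, none with rational $\psi'$. If the fibers agree up to order $\lfloor\log_2J\rfloor+3$, they have the same segments.*

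*(b) There are a two-segment fiber and a three-segment fiber, with all profiles supported in $(0,\infty)$, that agree up to order two.*

The condition on $\psi'$ excludes only losses that are piecewise linear in the mode index.

*Conclusions –* With CUE mixing and many modes, the fluctuations of the transmission eigenvalues determine every segment of a fiber, and the optimal general order is $J+2$. These are statements about exact limiting cumulants. We have not proved stability under measurement noise or at finite $M$. We also leave open whether order three always suffices when no modes are blocked.

---

# Supplemental Materials

## I. Derivation of the criterion for equal cumulants

We use two known facts.

1. For large $M$, the quantity under the limit in Eq. (2) is a polynomial in the normalized traces $M^{-1}\mathrm{Tr}(\Lambda_k^\dagger\Lambda_k)^p$. Its coefficients are rational in $M$ and bounded as $M\to\infty$ [9].
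2. Schur functions satisfy $\int s_\lambda(AvBv^\dagger)\,dv=s_\lambda(A)s_\lambda(B)/s_\lambda(1_M)$, where $dv$ is Haar measure [12].

The second fact gives

$$\mathbb E\,s_\lambda(T)\;s_\lambda(1_M)^{K-1}=\prod_{k=1}^K s_\lambda(\Lambda_k^\dagger\Lambda_k). \tag{S1}$$

This is a polynomial identity in the normalized traces. We may therefore replace them by the moments of the $\mu_k$ and expand in $\hbar=1/M$. All series in this section are formal.

Put $\Phi_n=\sum_p\varphi_n(p)\,y_1^{p_1}\cdots y_n^{p_n}$. Expanding in cumulants, and grouping monomials by the set $I$ of variables they contain, we get

$$\mathbb E\prod_{i=1}^n\det(1-y_iT)^{-1}=\exp\sum_{I\neq\emptyset}\hbar^{|I|-2}V_I . \tag{S2}$$

By the first fact, $V_I$ is a power series in $\hbar$ and $(y_i)_{i\in I}$. At $\hbar=0$ it satisfies $\prod_{i\in I}(y_i\partial_{y_i})V_I=\Phi_{|I|}$.

*One variable.* Write $V$ for the one-variable term and $\dot f=y\partial_yf$. Let $\dot V=\sum_{p\ge1}m_py^p$, where $m_1=1$. The coefficients $h_\ell=[y^\ell]e^{V/\hbar}=\mathbb E\,s_{(\ell)}(T)$ obey $\hbar\ell\,h_\ell=\sum_pm_ph_{\ell-p}$.

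Iteration gives a unique $\rho\in\mathbb C[[u,\hbar]]$ without constant term such that

$$u=\sum_{p\ge1}m_p\,\rho(u)\rho(u-\hbar)\cdots\rho(u-(p-1)\hbar).$$

It is divisible by $u$, and induction on $\ell$ gives $\rho(\hbar\ell)=h_{\ell-1}/h_\ell$. At $\hbar=0$ it equals $x_T\equiv\Phi_1^{-1}$.

Define a linear functional by $\langle1\rangle=1$ and $\langle y^b\rangle=\rho(u)\cdots\rho(u-(b-1)\hbar)$. Then

$$[y^\ell]\,fe^{V/\hbar}=h_\ell\,\langle f\rangle\big|_{u=\hbar\ell}. \tag{S3}$$

A series in $(u,\hbar)$ is determined by its values at $u=\hbar\ell$, because each homogeneous part is a polynomial. The same holds in several variables with $\ell_1>\dots>\ell_n\ge0$.

To compute the joint cumulants $\langle f_1;\dots;f_d\rangle$, replace $V$ by $V+g$, where $g=\sum_{j\ge2}\epsilon_jf_j$ and $\epsilon_j^2=0$. By Eq. (S3), the new average of $f_1$ is $\langle f_1e^{g/\hbar}\rangle/\langle e^{g/\hbar}\rangle$. Its coefficient of $\epsilon_2\cdots\epsilon_d$ is $\hbar^{1-d}\langle f_1;\dots;f_d\rangle$.

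The new average is again a power series in $(u,\hbar)$. At $\hbar=0$ it equals $f_1(y)$, where $\Phi_1(y)+\dot g(y)=u$. Hence $\langle f_1;\dots;f_d\rangle=O(\hbar^{d-1})$, and Lagrange inversion gives

$$\partial_u\langle f_1;\dots;f_d\rangle=(-\hbar\partial_u)^{d-1}\Big[\frac{x_T'}{x_T}\prod_j\dot f_j(x_T)\Big]+O(\hbar^d). \tag{S4}$$

In particular $\langle(y-x_T)^j\rangle=O(\hbar^{j/2})$. By Taylor's formula, each $\hbar$ coefficient of $\langle f\rangle$ is a differential operator of finite order, applied to $f$ and evaluated at $x_T(u)$. The functional and Eq. (S4) thus extend to any function whose derivatives are defined there.

*Several variables.* Let $\langle\cdot\rangle$ now be the product of $n$ such functionals, with variables $u_1,\dots,u_n$. Put $U_I=V_I$ for $|I|\ge3$, and $U_{\{i,j\}}=V_{\{i,j\}}+\log(y_i-y_j)$ for $i<j$.

For $\lambda$ with at most $n$ rows, let $\ell_i=\lambda_i+n-i$. The Jacobi–Trudi formula says that $s_\lambda(T)$ is the coefficient of $\prod_i y_i^{\ell_i}$ in $\prod_{i<j}(y_i-y_j)\prod_i\det(1-y_iT)^{-1}$. Therefore

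$$\mathbb E\,s_\lambda(T)=Q(\hbar\ell)\prod_ih_{\ell_i},\qquad Q=\Big\langle\exp\sum_{|I|\ge2}\hbar^{|I|-2}U_I\Big\rangle .$$

Divide Eq. (S1) by its one-row cases. With the subscript $0$ denoting a trivial segment, we obtain

$$\rho\,\rho_0^{K-1}=\prod_k\rho_k,\qquad Q\,Q_0^{K-1}=\prod_kQ_k. \tag{S5}$$

Now expand $\log Q$ in the joint cumulants $\langle U_{I_1};\dots;U_{I_q}\rangle$. By multilinearity, we may treat each $U_I$ as a product of one-variable functions. The moment–cumulant relation [13] then gives the following rule. For each $i$, partition the $d_i$ indices $a$ with $i\in I_a$ into blocks, and multiply the one-variable cumulants of all the blocks. Sum over the choices in which the blocks together connect $\{1,\dots,q\}$.

A block of size $b$ is $O(\hbar^{b-1})$, and connectivity requires $\sum(b-1)\ge q-1$. Including the prefactors, each term has order at least $\sum_a(|I_a|-1)-1$ in $\hbar$.

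A term survives $\partial_{u_1}\cdots\partial_{u_n}$ only if the $I_a$ form a connected hypergraph on all $n$ vertices. Then $\sum_a(|I_a|-1)\ge n-1$, with equality exactly for hypertrees. In a hypertree, connectivity forces a single block at each vertex. Equation (S4) therefore gives $\partial_{u_1}\cdots\partial_{u_n}\log Q=\hbar^{n-2}W_n^T+O(\hbar^{n-1})$, where

$$W_n^T=\sum_{\text{hypertrees }\mathcal T}\prod_i(-\partial_{u_i})^{d_i-1}\Big[\prod_i\frac{x_T'(u_i)}{x_T(u_i)}\prod_{I\in\mathcal T}\hat\Phi_I\Big]. \tag{S6}$$

Here $\hat\Phi_I$ is $\Phi_{|I|}$, with $y_iy_j/(y_i-y_j)^2$ added when $I=\{i,j\}$, evaluated at $y_i=x_T(u_i)$.

A single segment has no fluctuations, so Eq. (S6) reduces to Eq. (5). Equation (S5) then yields

$$x_T\,x_0^{K-1}=\prod_kx_k,\qquad W_n^T+(K-1)W_n[x_0]=\sum_kW_n[x_k], \tag{S7}$$

where $x_0=u/(1+u)$. In Eq. (S6), $\Phi_n$ occurs only in the hypertree with one edge, and it has a nonzero prefactor. All other terms involve lower orders. Hence $(x_T,W_2^T,\dots,W_n^T)$ and $(\varphi_1,\dots,\varphi_n)$ determine each other. This proves Eq. (6).

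To obtain Eq. (3), write $x_0/x_k=1+\sigma_k^2u+\gamma_ku^2+\cdots$. The value of $W_2[x_k]-(u_1-u_2)^{-2}$ at the origin is $-\sigma_k^2-\gamma_k$. The first part of Eq. (S7) gives $\Sigma=\sum_k\sigma_k^2$, and the second gives $\varphi_2(1,1)=\sum_{k<l}\sigma_k^2\sigma_l^2$.

## II. Derivation of uniqueness at order $J+2$

For a standard profile, the probability measure $\tau\,d\mu$ is uniform on an interval $[\alpha,\beta]$, with $\beta-\alpha=s$ and $\alpha=\beta e^{-s\theta}>0$. For $s=0$ it is a point mass at $\alpha=\beta=1/\theta$. Thus

$$\psi'(y)=\frac1{(1-\alpha y)(1-\beta y)},\qquad x(u)=\begin{cases}\dfrac{e^{su}-1}{\beta\,(e^{su}-e^{-s\theta})},&s>0,\\[2mm] \dfrac{\theta u}{u+\theta},&s=0.\end{cases} \tag{S8}$$

Assume Eq. (6) with $n_0=J+2$, where the first fiber has $J$ nonstandard segments. We need two lemmas.

**Lemma 1.** *Let $S\subset D$ be a nonempty set of nonstandard profiles, and let $\eta_k$, $k\in S$, be distinct meromorphic germs. Then $\sum_{k\in S}\nu_k\eta_k^{\,j}=0$ cannot hold for all $0\le j\le J$.*

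*Proof.* The positive $\nu_k$ with $k\in S$ add up to some $d\le J$. By the equation for $j=0$, the negative ones add up to $-d$. We obtain two disjoint nonempty multisets of size $d$ with equal power sums up to degree $d$. Newton's identities make them equal, a contradiction. ∎

Let $L$ be the field of meromorphic germs at $u=0$.

**Lemma 2.** *Let $x\in L$ be nonconstant and let $f\in L\setminus\mathbb C(x)$. There is a local ring $\mathcal O$ of meromorphic germs in $(u_1,u_2)$ with the following properties. It contains $g(u_1)$ and $g(u_2)$ for all $g\in L$, and it is closed under differentiation. Its maximal ideal is generated by $\pi=x(u_1)-x(u_2)$, and $f(u_1)-f(u_2)$ is a unit.*

*Proof.* The ring $L\otimes_{\mathbb C}L$ embeds in the meromorphic germs of two variables. Its quotient by $\pi$ is $L\otimes_{\mathbb C(x)}L$, which is reduced because the characteristic is zero. There $f\otimes1-1\otimes f\ne0$, since $1$ and $f$ are independent over $\mathbb C(x)$. Some minimal prime therefore avoids this element.

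Let $\mathcal O$ be the localization of $L\otimes_{\mathbb C}L$ at the preimage of that prime. Then $\mathcal O/\pi\mathcal O$ is a reduced ring localized at a minimal prime, hence a field. The quotient rule gives closure under differentiation. ∎

**Step 1: every $\psi_k'$ with $k\in D$ is rational.** Since $x_k'=1/\psi_k'(x_k)$, this says that $x_k'\in\mathbb C(x_k)$. Suppose it fails for one of the $x_k$, which we call $x$. Apply Lemma 2 with $f=x'$, and write $\equiv$ for congruence modulo $\pi$. Put

$$\delta_k=x_k(u_1)-x_k(u_2),\qquad S=\{k\in D:\delta_k\equiv0\}\neq\emptyset .$$

For $k\in S$ write $\delta_k=w_k\pi$. Differentiation gives

$$x_k'(u_i)\equiv w_k\,x'(u_i),\qquad i=1,2. \tag{S9}$$

Nonzero one-variable germs are units, so $w_k$ is a unit and $x_k'(u_1)\not\equiv x_k'(u_2)$. On the other hand, $R(x_k(u_1))\equiv R(x_k(u_2))$ for every rational function $R$. Thus $x_k'\notin\mathbb C(x_k)$, and by Eq. (S8) the set $S$ contains no standard profile.

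Fix $u_3,\dots,u_n$ at small generic values. For $k\notin S$, the element $\delta_k$ is a unit, so $W_n[x_k]\in\mathcal O$.

For $k\in S$, only trees containing the edge $\{1,2\}$ have a pole at $\pi$. Its order is at most $d_1+d_2\le n$. The equality $d_1+d_2=n$ holds exactly when every other vertex is a leaf attached to $1$ or $2$. A leaf $j$ attached to $i$ contributes $\eta_k(u_i,u_j)$, where

$$\eta_k(u,v)=\frac{x_k(u)\,x_k'(v)}{\big(x_k(u)-x_k(v)\big)^2},$$

and $\eta_k(u_1,u_j)\equiv\eta_k(u_2,u_j)$. In the leading pole, all derivatives act on $\delta_k^{-2}$. Summing over the attachments by the binomial theorem gives

$$\delta_k^{\,n}W_n[x_k]\equiv(n-1)!\;x_k'(u_1)x_k'(u_2)\,\big[x_k'(u_1)-x_k'(u_2)\big]^{n-2}\prod_{j\ge3}\eta_k(u_1,u_j).$$

By Eq. (S9), the factor $w_k^n$ cancels from the two sides. Hence $\pi^nW_n[x_k]$ is congruent to $\prod_{j\ge3}\eta_k(u_1,u_j)$ times a unit that does not depend on $k$. Equation (6) implies

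$$\sum_{k\in S}\nu_k\prod_{j=3}^n\eta_k(u_1,u_j)=0,\qquad 2\le n\le n_0. \tag{S10}$$

The congruence becomes an equality because, with $u_3,\dots,u_n$ fixed, the left side is a germ in $u_1$ alone. As the fixed values were generic, Eq. (S10) holds identically.

Now set $u_3=\dots=u_n=v$. The germs $\eta_k$ are distinct, since $\eta_k(u,0)=1/x_k(u)$. This contradicts Lemma 1.

**Step 2: every profile in $D$ is standard.** By Step 1, $\omega_k=\psi_k'(y)\,dy$ is a rational differential on the Riemann sphere. It does not vanish at $0$. It does not vanish at $\infty$ either, because

$$y^2\psi_k'(y)=\int\frac{\tau y^2}{(1-\tau y)^2}\,d\mu_k(\tau)$$

is positive and increases as $y\to-\infty$.

If $\omega_k$ has no zeros at all, then $1/\psi_k'=(1-\alpha y)(1-\beta y)$ for some complex $\alpha,\beta$. The $p$th moment of $\tau\,d\mu_k$ is then $\int_0^1[\alpha+(\beta-\alpha)\xi]^p\,d\xi$. Its mean is $(\alpha+\beta)/2$ and its variance is $(\beta-\alpha)^2/12$, so $\alpha$ and $\beta$ are real. Hence $\tau\,d\mu_k$ is uniform between them. Both are positive because $\mu_k$ is a finite measure on $[0,\infty)$. Together with Eq. (S8), this shows that a profile in $D$ is standard exactly when $\omega_k$ has no zeros.

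Suppose some $\omega_k$ has a zero. Join $0$ to that zero by a smooth path avoiding the poles and the other zeros. Let $\Gamma$ be its image under $u=\int\omega_k$.

Continue all the $x_k$, $k\in D$, along $\Gamma$ as maps to the sphere. In the metric $|\omega_k|$, the point $x_k(u)$ moves at the same speed as $u$, while the poles of $\omega_k$ are infinitely far away. So the continuation of $x_k$ can stop only by reaching a zero of $\omega_k$. Let $u_*$ be the first point of $\Gamma$ at which this happens for some $k$.

Let $a_k$ be the limit of $x_k$ there, and let $r_k-1\ge0$ be the order of $\omega_k$ at $a_k$. If $r_k\ge2$, then $a_k\ne0,\infty$, and there is a convergent Puiseux expansion

$$x_k=a_k+b_k(u-u_*)^{1/r_k}+\cdots,\qquad b_k\neq0 .$$

Put $r=\max_kr_k\ge2$ and $S=\{k\in D:r_k=r\}$. This set is nonempty and contains no standard profile.

Fix $u_2,\dots,u_n$ at small generic values, and continue Eq. (6) as $u_1\to u_*$. If $r_k=1$, then $W_n[x_k]$ stays bounded. This includes the cases $a_k=0,\infty$, where an edge factor cancels the pole of $x_k'/x_k$. If $r_k\ge2$, a tree contributes $O(|u_1-u_*|^{1/r_k-d_1})$.

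The dominant terms therefore come from $k\in S$ and the star centered at vertex $1$. After removing the common nonzero factor $r^{-1}\prod_{i=1}^{n-2}(i-1/r)$, their coefficients give

$$\sum_{k\in S}\nu_k\frac{b_k}{a_k}\prod_{j=2}^n\eta_k(u_j)=0,\qquad\text{where now}\quad \eta_k(v)=\frac{a_k\,x_k'(v)}{\big(a_k-x_k(v)\big)^2}.$$

Next continue $u_2\to u_*$ along the same path. Since

$$\eta_k(u_2)\sim\frac{a_k}{r\,b_k}\,(u_2-u_*)^{-1-1/r},$$

the weights $b_k/a_k$ cancel, and we find

$$\sum_{k\in S}\nu_k\prod_{j=3}^n\eta_k(u_j)=0,\qquad 2\le n\le n_0. \tag{S11}$$

The germ $\eta_k$ determines $a_k=1/\eta_k(0)$. It then determines $x_k$, through $\int_0^v\eta_k=x_k/(a_k-x_k)$. The $\eta_k$ are thus distinct, and setting $u_3=\dots=u_n$ again contradicts Lemma 1.

**Step 3: $D$ is empty.** All the $x_k$ now have the form (S8), and $\prod_kx_k^{\nu_k}=1$ on the whole plane. Their zeros lie on the imaginary axis. The poles of $x_k$ form the set $-\theta_k+(2\pi i/s_k)\mathbb Z$, or the single point $-\theta_k$ if $s_k=0$.

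Suppose $D\ne\emptyset$. Fix a value $\theta$ that occurs, and take the largest $s$ that occurs with it. If $s>0$, then $-\theta+2\pi i/s$ is a pole of exactly one $x_k$. If $s=0$, the same holds for $-\theta$. In both cases the product cannot equal one. This proves Theorem 1. ∎

## III. Construction of fibers that agree up to order $J+1$

For $J=0$, compare two filters with $\theta=1/2$ to a single segment whose profile is their limiting eigenvalue distribution.

Let $J\ge1$. For $4<c<5$, let $\lambda_c$ be the semicircle law with center $c$ and radius $4$. It is supported in $(0,\infty)$, and

$$\int\tau^{-1}d\lambda_c=\frac{c-\sqrt{c^2-16}}8<1.$$

Completing $\tau^{-1}d\lambda_c$ by an atom at zero gives a nonstandard profile $\mu_c$ of mean one. Its function $\psi(y)$ is the Cauchy transform of $\lambda_c$ at $1/y$. Therefore

$$z_c\equiv\frac1{x_c}=\frac1u+c+4u=u\Big(\frac1u+\alpha_c\Big)\Big(\frac1u+\beta_c\Big), \tag{S12}$$

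where $\alpha_c,\beta_c=(c\pm\sqrt{c^2-16})/2$ lie in $(1,4)$. By Eq. (S8), the last two factors are the functions $1/x$ of the filters with $\theta=1/\alpha_c$ and $\theta=1/\beta_c$. Call this pair of filters $F_c$.

Take a monic polynomial $P$ of degree $J$ with distinct roots in $(4,5)$. Let $C$ be its set of roots, and let $C'$ be the set of roots of $P+\epsilon$ for a small real $\epsilon\ne0$. These are disjoint subsets of $(4,5)$ with equal power sums up to degree $J-1$, a real solution of the Prouhet–Tarry–Escott equations.

The first fiber consists of $\mu_c$ for $c\in C$ and $F_c$ for $c\in C'$. The second has $C$ and $C'$ exchanged. Each has $3J$ segments, of which $J$ are nonstandard. We check Eq. (6).

By Eq. (S12), both fibers have $\prod_k x_k^{-1}=u^{-J}\prod_{c\in C\cup C'}z_c$. This is the first condition.

For a filter, the hook-content formula [12] gives

$$Q=\mathrm{const}\cdot\prod_{i<j}(u_i-u_j)\prod_{i=1}^n\prod_{j=1}^{n-1}(\theta+u_i-j\hbar)^{-1}.$$

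Its $W_n$ therefore does not depend on $\theta$, and the filters cancel from the second condition.

For $\mu_c$, the bracket in Eq. (5) equals

$$\prod_i\big[-z_c'(u_i)\,z_c(u_i)^{d_i-1}\big]\prod_{\{i,j\}\in\mathcal T}\big(z_c(u_i)-z_c(u_j)\big)^{-2}.$$

The parameter $c$ enters $z_c$ additively, and $\sum_i(d_i-1)=n-2$. So $W_n[x_c]$ is a polynomial in $c$ of degree at most $n-2$. Its sums over $C$ and $C'$ agree for $n\le J+1$, which proves Theorem 2. ∎

## IV. Analysis of fibers without blocked modes

*Proof of Theorem 3(a).* Assume Eq. (6) with $n_0=\lfloor\log_2J\rfloor+3$, and suppose that some $\psi_k'$ with $k\in D$ is not rational. Step 1 produces a nonempty set $S$ of nonstandard profiles satisfying Eq. (S10). The case $n=2$ gives $\sum_{k\in S}\nu_k=0$, so $|S|\le2J$.

The fields $\mathbb C(x_k)$, $k\in S$, are distinct. Indeed, equal fields mean a Möbius relation, which by Eq. (4) has the form $1/x_l=1/x_k+c$. Then $\tau\,d\mu_l$ is the translate of $\tau\,d\mu_k$ by the real number $c$. Without atoms at zero, both measures integrate $1/\tau$ to one, so $c=0$.

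Consider any relation $\sum_{k\in S'}g_k(u_1)W_2[x_k](u_1,u_2)=0$, with $S'\subset S$, $|S'|\ge2$ and $g_k\in L$. Choose $l,m\in S'$ with $x_m\notin\mathbb C(x_l)$, and apply Lemma 2 with $x=x_l$ and $f=x_m$. The set $E=\{k\in S':\delta_k\equiv0\}$ contains $l$ but not $m$.

Multiplying the relation by $\pi^2$ and using Eq. (S9) gives $\sum_{k\in E}g_k=0$. The double pole at $u_1=u_2$ gives $\sum_{k\in S'}g_k=0$, so the sum over $S'\setminus E$ vanishes too. Thus the $g_k$ sum to zero over a nonempty subset of size at most $|S'|/2$.

In Eq. (S10) we have $\eta_k(u,v)=[x_k(u)/x_k'(u)]\,W_2[x_k](u,v)$. Take $n=n_0$ and apply the preceding argument to one variable $u_j$ at a time, holding the others at generic values. Each application at least halves the number of terms and keeps every remaining term nonzero. Since $n_0-2\ge\lfloor\log_2|S|\rfloor$, we reach a single nonzero term equal to zero, which is impossible.

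Hence every $\psi_k'$ with $k\in D$ is rational. By hypothesis, any nonstandard profile in $D$ is then absent from the first fiber and has $\nu_k<0$. If there were one, Eq. (S11) with $n=2$ would say that a nonempty sum of negative integers vanishes. All profiles in $D$ are therefore standard, and Step 3 finishes the proof. ∎

*Proof of Theorem 3(b).* The construction uses the relation among the five subgroups of the Klein four-group. Such relations are familiar from isogenies of Jacobians [14], and related ones underlie Sunada's isospectral manifolds [15].

Fix $0<\phi_1<\phi_0<\pi/2$. For each of the functions $f=\sin\phi,\ -\cos\phi,\ -\cos2\phi,\ \tan(\phi/2),\ \tan\phi$, define $x_f(u)$ by

$$u=\frac{\tan\phi-\tan\phi_0}{\tan\phi_0-\tan\phi_1},\qquad x_f=C_f\,\frac{f(\phi)-f(\phi_0)}{f(\phi)-f(\phi_1)},$$

where $C_f>0$ is fixed by $x_f'(0)=1$. The choice $f=\tan\phi$ gives the trivial segment.

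We first check that the other four choices give profiles. In terms of $w=f(\phi)$, the function $\tan\phi$ equals, respectively,

$$\frac{w}{\sqrt{1-w^2}},\qquad-\frac{\sqrt{1-w^2}}{w},\qquad\sqrt{\frac{1+w}{1-w}},\qquad\frac{2w}{1-w^2}.$$

Each of these maps the upper half-plane into itself and is real analytic on $[f(\phi_1),f(\phi_0)]$. The Möbius map $w\mapsto x_f$ preserves the upper half-plane and sends this interval to $[-\infty,0]$.

So $\psi=x_f^{-1}$ is a Pick function, real analytic on $[-\infty,0]$, with $\psi(\infty)=-1$ and $\psi(0)=0$. Its Nevanlinna representation [16] can be written as

$$\psi(y)=-1+\int\frac{d\mu_f(\tau)}{1-\tau y},$$

where $\mu_f$ is a probability measure with compact support in $(0,\infty)$. This is Eq. (4). None of the four functions is Möbius, so none of these profiles is trivial.

Write $[f]=f(\phi)-f(\phi')$. Then

$$[\sin\phi]\,[-\cos\phi]\,[\tan\phi]\,\cos\phi\cos\phi'=[-\cos2\phi]\,\big[\tan\tfrac\phi2\big]^2\cos^2\tfrac\phi2\,\cos^2\tfrac{\phi'}2, \tag{S13}$$

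because both sides equal $2\sin(\phi+\phi')\sin(\phi-\phi')\sin^2\frac{\phi-\phi'}2$.

Compare the fiber $\{\mu_{\sin\phi},\ \mu_{-\cos\phi}\}$, padded with one trivial segment, to the fiber $\{\mu_{-\cos2\phi},\ \mu_{\tan(\phi/2)},\ \mu_{\tan(\phi/2)}\}$. Dividing Eq. (S13) at $\phi'=\phi_0$ by the same equation at $\phi'=\phi_1$ shows that the two products of the $x_f$ are proportional. They are equal because $x_f'(0)=1$.

Finally, $W_2[x_f]=\partial_{u_1}\partial_{u_2}\log[f]$, with $\phi=\phi(u_1)$ and $\phi'=\phi(u_2)$. The mixed logarithmic derivative of Eq. (S13) is thus Eq. (6) for $n=2$, and the two fibers agree up to order two. ∎

## References

[1] C. W. J. Beenakker, Rev. Mod. Phys. **69**, 731 (1997).

[2] K.-P. Ho and J. M. Kahn, Opt. Express **19**, 16612 (2011).

[3] P. Chiarawongse, H. Li, W. Xiong, C. W. Hsu, H. Cao and T. Kottos, New J. Phys. **20**, 113028 (2018); arXiv:1806.11149.

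[4] D. Voiculescu, J. Operator Theory **18**, 223 (1987).

[5] A. Goetschy and A. D. Stone, Phys. Rev. Lett. **111**, 063901 (2013).

[6] P. Tarrago, arXiv:2006.09356.

[7] T. Hayase, arXiv:1812.10678; L. Ying, arXiv:2501.10660.

[8] C. S. Rajan, Ann. of Math. **160**, 683 (2004).

[9] B. Collins, Int. Math. Res. Not. **2003**, 953; J. A. Mingo, P. Śniady and R. Speicher, Adv. Math. **209**, 212 (2007); B. Collins, J. A. Mingo, P. Śniady and R. Speicher, Doc. Math. **12**, 1 (2007).

[10] G. Borot, S. Charbonnier, E. Garcia-Failde, F. Leid and S. Shadrin, arXiv:2112.12184, including the reformulation by A. Hock in its Appendix C.

[11] V. Gorin and Y. Sun, Amer. J. Math. **144**, 287 (2022); arXiv:1812.06532.

[12] I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed. (Oxford, 1995), Chaps. I and VII.

[13] V. P. Leonov and A. N. Shiryaev, Theory Probab. Appl. **4**, 319 (1959).

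[14] E. Kani and M. Rosen, Math. Ann. **284**, 307 (1989).

[15] T. Sunada, Ann. of Math. **121**, 169 (1985).

[16] W. F. Donoghue, *Monotone Matrix Functions and Analytic Continuation* (Springer, 1974), Chap. II.
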